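\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks

\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Sharp Spectral Bound for $\alpha$-Potential Games, with Applications to Closed-loop Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameter $\alpha$ of an $\alpha$-potential game is usually estimated by summing, over the opponents of a player, the absolute asymmetry of the second derivatives of the costs. We show that the operator norm of the asymmetry suffices. Consider $N$-player $C^2$ games on convex sets of diameter at most one in Hilbert spaces. If the asymmetry is at most $\theta$ for each pair and at most $\rho$ in operator norm, with $\theta\le\rho\le N\theta$, then the worst-case value of the minimal $\alpha$ is
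\[
\frac{\rho}{2\pi}\log\frac{N\theta}{\rho}+O(\rho).
\]
For bounded costs, this is also the threshold for the existence of pure approximate Nash equilibria.

We then study closed-loop stochastic differential games with bounded policies, bounded controlled diffusion and bounded first and second derivatives. The players observe the population through a matrix $G$ of bounded norm, and their costs are coupled by a smooth even kernel and a matrix $\Lambda$ with bounded absolute row and column sums. A BSDE estimate yields $\alpha\le C(\|G\|+\|\Lambda-\Lambda^\top\|)\log N$. When the entries are $O(1/N)$, the minimal $\alpha$ tends to zero for all such games if and only if both operator norms do. Finally, for bounded nondegenerate bilinear interactions with weights $1/d$ on a directed Erd\H{o}s--R\'enyi graph of mean degree $d\in[1,N/2]$, the minimal $\alpha$ has exact order $d^{-1/2}$ with high probability, while every potential built from pair terms has an error bounded away from zero.
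\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Potential games.}
In a potential game, a single function records the change in cost of whichever player deviates. Monderer and Shapley (1996, \cite{MS}) gave two tests for this property. The changes in cost must add up to zero around every closed path of unilateral moves. For smooth costs $V_1,\dots,V_N$, this amounts to $\partial^2_{ij}V_i=\partial^2_{ij}V_j$ for all $i\ne j$. A potential produces pure equilibria without convexity, but it is a severe restriction in dynamic games with feedback (Guo and Zhang, 2023, \cite{GZ}).

\paragraph{$\alpha$-potential games.}
Allowing an error $\alpha$ in each deviation leads to the near-potential games of Candogan, Ozdaglar and Parrilo (2013, \cite{COP}) and to the dynamic $\alpha$-potential games of \cite{GLMSW,GLZ}. A minimizer of an $\alpha$-potential is an $\alpha$-Nash equilibrium ($\alpha$-NE), and moves that gain more than $\alpha$ cannot cycle. The reach of the method is therefore set by the smallest admissible value $\alpha^*$.

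\paragraph{$\alpha$-NE and estimation of $\alpha$.}
Let $\theta_{ij}$ be the supremum norm of $\partial^2_{ij}V_i-\partial^2_{ij}V_j$. By integrating the players' gradients along segments, Guo, Li and Zhang (2024, \cite{GLZ}) obtained, for bounded strategy sets,
\begin{equation}\label{rowsum}
\alpha^*\le C\max_i\sum_{j\ne i}\theta_{ij}.
\end{equation}
Row sums of this kind also underlie the estimates for static network games (Rokade et al., 2025, \cite{RJPKT}), for decentralized closed-loop games (Hu et al., 2026, \cite{HWZD}) and for large-population limits (Guo, Wang and Zhang, 2026, \cite{GWZ}). They take no account of signs. For example, on a directed random graph with mean degree $d\le N/2$ and weights $1/d$, the right side of (\ref{rowsum}) does not tend to zero as $d$ grows. Plank and Zhang (2026, \cite{PZ}) found numerically that learning on asymmetric random graphs works better than their bound predicts.

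\paragraph{Open and closed-loop control in SDGs.}
For open-loop stochastic differential games (SDGs) with suitable mean-field type interactions, $\alpha^*=O(1/N)$; see \cite{GLZ,GLZ25}. Li and Zhang (2026, \cite{LZ}) treat closed-loop policies that enter both drift and diffusion. They use a backward stochastic differential equation (BSDE) to estimate the asymmetry of a single pair of players. Their bound contains feedback terms that need not vanish as $N\to\infty$, and they leave sharp rates and lower bounds open.

\paragraph{Motivations and Contributions.}
This raises two questions. How large can $\alpha^*$ be for a given second-order asymmetry? Which feature of the feedback prevents $\alpha^*$ from vanishing? Both answers involve an operator norm.
\begin{itemize}
\item For smooth games on convex sets of diameter at most one in Hilbert spaces, with pairwise asymmetry at most $\theta$ and operator norm at most $\rho\in[\theta,N\theta]$, the worst case of $\alpha^*$ satisfies
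\[
\frac{\rho}{2\pi}\Big(\log\frac{N\theta}{\rho}-1\Big)\le\sup\alpha^*\le\frac{\rho}{2\pi}\Big(\log\frac{N\theta}{\rho}+4\Big)
\]
(Theorem \ref{the1}). The operator norm never exceeds the row sum in (\ref{rowsum}), and it can be smaller by a factor of order $\sqrt N$. For bounded costs, the same two quantities enclose the threshold for the existence of pure approximate equilibria (Theorem \ref{the2}).

\item For the nonlinear closed-loop SDGs specified in (A1)--(A3), with observation matrix $G$ and cost matrix $\Lambda$, we prove $\alpha^*\le C(\|G\|+\|\Lambda-\Lambda^\top\|)\log N$ (Theorem \ref{the3}). The logarithm is necessary. For entries of order $1/N$, all these games are asymptotically potential exactly when $\|G\|+\|\Lambda-\Lambda^\top\|\to0$ (Theorem \ref{the4}).

\item For bounded nondegenerate bilinear interactions on the directed random graph above, $\alpha^*$ has exact order $d^{-1/2}$ with high probability, for all $1\le d\le N/2$. A potential that attains this order must contain terms coupling at least $c\sqrt d$ players (Theorem \ref{the5}). In these games the potentials of \cite{GLZ}, \cite{RJPKT} and \cite[Proposition 4.2]{HWZD} couple only two.
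\end{itemize}

To prove Theorem \ref{the1}, we view a closed path of unilateral moves as a curve and span it by a harmonic surface. The energy of that surface is the boundary integral of Douglas \cite{Dou}, which is the source of the constant $1/(2\pi)$. The passage from cycles to potentials is the classical argument of Rockafellar \cite{Roc} and Karp \cite{Karp}. The lower bound uses the triangular truncation of the Hilbert matrix, as in Kwapie\'n and Pe{\l}czy\'nski \cite{KP}. A related logarithmic comparison, between orderings and cuts of a directed graph, is due to Charikar, Makarychev and Makarychev \cite{CMM}. Our dyadic argument is of Rademacher--Menshov type, and the use of Grothendieck's inequality on sparse graphs follows Gu\'edon and Vershynin \cite{GV}.

\paragraph{An introductory illustrative example.}
Let $|G_{ij}|=1/N$, $X_0=0$, and
\[
\mathrm dX_{t,i}=u_{t,i}\dd t+u_{t,i}\dd W^i_t,\qquad u_{t,i}=\phi_i\big(t,X_{t,i},(GX_t)_i\big),\qquad V_i=\E\int_0^Tu_{t,i}\dd t .
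\]
Admit all policies that are bounded by $2$ together with their first two derivatives. If every entry of $G$ is positive, each player observes the empirical mean, and $\alpha^*$ stays away from zero for large $N$. If the signs are independent and uniform, then $\alpha^*=O(N^{-1/2})$ with high probability. The two games have the same Lipschitz constants, so no estimate in terms of those constants can tell them apart.

Section \ref{sect2} fixes the setting, and Section \ref{sect3} derives two representation formulas. The results are stated in Section \ref{sect4}, and the first three theorems are proved in Section \ref{sect5}. Section \ref{sect6} discusses their scope. The remaining proofs are in the Appendix.

\section{Preliminaries}\label{sect2}

\paragraph{Notation.}
Let $N\ge2$, $I_N=\{1,\dots,N\}$ and $M=\lceil\log_2N\rceil$. For a matrix $A$, we write $\|A\|$ for the Euclidean operator norm, $|A|$ for the matrix of absolute values, and $\|A\|_{\infty\to1}=\max\{y^\top Ax:|x_i|,|y_i|\le1\}$. For $U\subset I_N$, the submatrices $A_{U\cdot}$, $A_{\cdot U}$ and $A_{UU}$ keep the rows in $U$, the columns in $U$, and both. We put $H_n=\sum_{p\le n}1/p$.

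Player $i$ chooses $a_i\in\A_i$ and minimizes $V_i:\A\to\R$, where $\A=\prod_i\A_i$. Let $\dist(a,a')$ be the number of coordinates in which $a$ and $a'$ differ. If they differ only in coordinate $i$, put $w(a,a')=V_i(a')-V_i(a)$, and put $w(a,a)=0$.

\begin{definition}
A function $\Phi:\A\to\R$ is an $\alpha$-potential if $|\Phi(a')-\Phi(a)-w(a,a')|\le\alpha$ whenever $\dist(a,a')\le1$. The infimum of all such $\alpha$ is $\alpha^*$. A profile is an $\epsilon$-NE if no player can lower her cost by more than $\epsilon$ on her own.
\end{definition}

Adding the same function to all costs leaves $\alpha^*$ unchanged, and shrinking the sets $\A_i$ cannot increase it.

A \emph{walk} of length $n$ is a sequence $a^0,\dots,a^n$ with $\dist(a^{s-1},a^s)\le1$. Its \emph{circulation} is $\sum_sw(a^{s-1},a^s)$. It is a \emph{loop} if $a^n=a^0$. Reversing a loop changes the sign of its circulation. The next two lemmas are proved in the Appendix.

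\begin{lemma}\label{loop}
The number $\alpha^*$ is the supremum, over all loops, of circulation divided by length. If it is finite, an $\alpha^*$-potential exists.
\end{lemma}

\begin{lemma}\label{chain}
Let $I:\A\times\A\to\R$ and $0\le l_0\le M$. Suppose that the circulation of every walk of length $2^{l_0}$ from $a$ to $a'$ is within $2^{l_0}E_0$ of $I(a,a')$. Suppose also that, for $l_0\le l\le M$,
\[
|I(a,a')+I(a',a'')-I(a,a'')|\le\Delta_l\quad\text{whenever }\dist(a,a'),\ \dist(a',a'')\le2^l .
\]
Then $\alpha^*\le E_0+\sum_{l=l_0}^M2^{-l}\Delta_l$.
\end{lemma}

\begin{example}\label{rect}
Give each player two strategies, labelled $0$ and $1$, and let $S,S'\subset I_N$ be disjoint. Starting from $0$, switch the players of $S'$ to $1$ one at a time, and then those of $S$. Next return $S'$ to $0$ in reverse order, and then $S$ in reverse order. We call this the rectangular loop. Suppose that on $\{0,1\}^N$,
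\begin{equation}\label{binary}
V_i(x)=\kappa x_i\sum_{j\ne i}\lambda_{ij}x_j+c_ix_i+(\text{a term independent of }x_i).
\end{equation}
All terms cancel around the loop except those linking $S$ to $S'$. Hence
\begin{equation}\label{rectb}
\alpha^*\ge\frac{|\kappa|}{2N}\Big|\sum_{i\in S,\,j\in S'}(\lambda_{ij}-\lambda_{ji})\Big| .
\end{equation}
\end{example}

\begin{definition}
A game is \emph{smooth} if each $\A_i$ is a convex set of diameter at most one in a normed space, and each $V_i$ is $C^2$ on every product of convex hulls of finite subsets of $\A_1,\dots,\A_N$. For directions $h,h'\in\prod_i\operatorname{span}(\A_i-\A_i)$, put $|h|^2=\sum_i\|h_i\|^2$ and
\begin{gather*}
\cR^{ij}_a(h_i,h'_j)=\frac{\delta^2V_i}{\delta a_i\delta a_j}(a;h_i,h_j')-\frac{\delta^2V_j}{\delta a_j\delta a_i}(a;h_j',h_i),\\
\cR_a(h,h')=\sum_{i\ne j}\cR^{ij}_a(h_i,h_j').
\end{gather*}
The game has \emph{asymmetry at most $(\theta,\rho)$} if, for all $a,h,h'$ and $i\ne j$,
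\[
|\cR_a^{ij}(h_i,h_j')|\le\theta\|h_i\|\|h_j'\|,\qquad|\cR_a(h,h')|\le\rho|h||h'|.
\]
We write $\rho(m)$ for the best constant in the second inequality when $h$ and $h'$ are supported in a common set of at most $m$ players.
\end{definition}

The best constants satisfy $\theta\le\rho\le N\theta$. The condition on diameters is a normalization, obtained for bounded sets by rescaling the norms.

\paragraph{The closed-loop game.}
Fix $T>0$, $L\ge2$ and $N\times N$ matrices $G$ and $\Lambda=(\lambda_{ij})$, with $\lambda_{ii}=0$. For $x\in\R^N$, put $\Gamma_ix=(x_i,(Gx)_i)\in\R^2$. On a filtered probability space, let $W$ be an $N$-dimensional Brownian motion and let $\xi$ be square integrable and $\mathcal F_0$-measurable. A policy profile $\phi$ generates the states
\begin{equation}\label{sde}
\begin{aligned}
\mathrm dX_{t,i}&=[b_i(t,\Gamma_iX_t)+u_{t,i}]\dd t+[\sigma_i(t,\Gamma_iX_t)+u_{t,i}]\dd W^i_t,\\
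u_{t,i}&=\phi_i(t,\Gamma_iX_t),\qquad X_0=\xi,
\end{aligned}
\end{equation}
and the costs
\begin{equation}\label{cost}
V_i(\phi)=\E\Big[\int_0^T\Big(f_i(t,\Gamma_iX_t,u_{t,i})+\sum_j\lambda_{ij}K(X_{t,i}-X_{t,j})\Big)\dd t+g_i(\Gamma_iX_T)\Big].
\end{equation}
Any common cost may be added to (\ref{cost}) without affecting our bounds on $\alpha^*$.

Call a measurable function \emph{$L$-smooth} if it is $C^2$ in the variables other than $t$, its first and second partial derivatives in those variables are bounded by $L$, and its value at the origin is bounded in $t$. Let $\Pi_L$ be the convex set of $L$-smooth functions $\varphi(t,x,y)$ with $|\varphi|\le L$. It has diameter at most one for the norm
\[
\|\varphi\|=(2L)^{-1}\sup\max\{|\varphi|,|\partial_x\varphi|,|\partial_y\varphi|\}.
\]
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{[Dynamics]} The functions $b_i,\sigma_i$ are $L$-smooth, $|\sigma_i|\le L$, and $\A_i$ is a nonempty subset of $\Pi_L$.
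\item[\textbf{(A2)}] \textbf{[Costs]} The functions $f_i,g_i$ are $L$-smooth, and $K(x)=\int\cos(\tau x)\,\nu(\mathrm d\tau)$ for a signed measure $\nu$ with $\int(1+\tau^2)|\nu|(\mathrm d\tau)\le L$.
\item[\textbf{(A3)}] \textbf{[Networks]} $\|G\|\le L$, and all row and column sums of $|\Lambda|$ are at most $L$.
\end{enumerate}
The diffusion may degenerate, and nothing is assumed convex. Since the controls are bounded, a quadratic control cost can be truncated to have bounded derivatives.

\paragraph{Three known inequalities.}
\begin{enumerate}
\item[(H)] The matrix with entries $1/(p-q)$ for $p\ne q$ and zero diagonal has norm at most $\pi$ (Hilbert's inequality; see \cite{MV}).
\item[(G)] For vectors $v_i,v_j'$ in the unit ball of a real Hilbert space, $|\sum A_{ij}\langle v_i,v_j'\rangle|\le2\|A\|_{\infty\to1}$ (Grothendieck's inequality; see \cite[Section 3.5]{Ver}).
\item[(R)] An $m\times m$ matrix with independent centred entries bounded by one has norm at most $C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$, where $C$ is absolute \cite[Theorem 4.4.5]{Ver}.
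\end{enumerate}

\section{Representation of circulations and second variations}\label{sect3}

In a smooth game, consider the one-form $\mathfrak w_a(h)=\sum_i\frac{\delta V_i}{\delta a_i}(a;h_i)$. Let $I(a,a')$ be its integral along the segment from $a$ to $a'$. Then $I(a,a')=w(a,a')$ when $\dist(a,a')\le1$. The terms with $i=j$ cancel in the exterior derivative, so $\mathrm d\mathfrak w=-\cR$. Stokes' theorem on a triangle gives
\begin{equation}\label{tri}
|I(a,a')+I(a',a'')-I(a,a'')|\le\tfrac12\sup_{z\in\A}|\cR_z(a'-a,a''-a')| .
\end{equation}
Thus Lemma \ref{chain} applies with $l_0=0$, $E_0=0$ and $\Delta_l=2^{l-1}\rho(2^{l+1})$. Since $\rho(2^{M+1})=\rho(2^M)$, every smooth game satisfies
\begin{equation}\label{dyadic}
\alpha^*\le\sum_{l=1}^M\rho(2^l).
\end{equation}
For Hilbert norms, a harmonic surface does better than triangles.

\begin{lemma}\label{douglas}
Consider a smooth game with Hilbert norms and asymmetry at most $(\theta,\rho)$. If $\gamma:\R\to\A$ is continuous, piecewise affine and $n$-periodic, then
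\[
\Big|\oint_\gamma\mathfrak w\Big|\le\frac{\rho}{4\pi}\int_\R\int_0^n\frac{|\gamma(s+t)-\gamma(s)|^2}{t^2}\dd s\dd t .
\]
\end{lemma}

\paragraph{Proof.}
The curve lies in a finite-dimensional polytope contained in $\A$. Write $\gamma(s)=\sum_{l\in\mathbb Z}c_le^{\mathrm i\tau_ls}$ with $\tau_l=2\pi l/n$, and put
\[
v(s,y)=\sum_lc_le^{-|\tau_l|y}e^{\mathrm i\tau_ls},\qquad y>0 .
\]
This is a Poisson average of $\gamma$, so it stays in the polytope. As $y\downarrow0$, $v\to\gamma$ uniformly and $\partial_sv\to\gamma'$ in $L^2$. As $y\to\infty$, $\partial_sv\to0$ uniformly. Apply Stokes' theorem on $(\R/n\mathbb Z)\times[y_0,y_1]$ and pass to these limits:
\[
\Big|\oint_\gamma\mathfrak w\Big|\le\frac\rho2\int_0^\infty\!\!\int_0^n\big(|\partial_sv|^2+|\partial_yv|^2\big)\dd s\dd y=\frac{\rho n}2\sum_l|\tau_l||c_l|^2 .
\]
By Parseval's identity and $\int_\R4\sin^2(\tau t/2)\,t^{-2}\dd t=2\pi|\tau|$, the double integral in the statement equals $2\pi n\sum_l|\tau_l||c_l|^2$.\hfill$\Box$

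\medskip
We turn to the closed-loop game. Call the coefficients and policies \emph{regular} if $\nu$ has compact support and they are jointly continuous, with bounded continuous derivatives of every positive order in the variables other than $t$. For regular data, the states and costs are smooth in the initial point and in finitely many policy parameters, and the Kolmogorov equation holds classically \cite[Chapter 2]{Kry}. We assume regularity in the rest of this section and remove it in Section \ref{sect5}.

Put $\bar b_k=b_k+\phi_k$ and $\bar\sigma_k=\sigma_k+\phi_k$. Functions with index $k$ are evaluated at $(t,\Gamma_kX_t)$, and $D$ denotes differentiation in the variables other than $t$. Consider the linear system
\begin{equation}\label{lin}
\mathrm dS_k=(D\bar b_k\,\Gamma_kS+p_k)\dd t+(D\bar\sigma_k\,\Gamma_kS+q_k)\dd W^k,\qquad k\in I_N.
\end{equation}
The state sensitivity $Y$ in the direction $h$ solves (\ref{lin}) with $Y_0=0$ and $p_k=q_k=h_k$. The control sensitivity is $\upsilon_k=D\phi_k\Gamma_kY+h_k$. Let $Y',\upsilon'$ correspond to a second direction $h'$, and define
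\[
\mathfrak f_k(\varphi)=D^2\varphi[\Gamma_kY,\Gamma_kY']+Dh_k\,\Gamma_kY'+Dh_k'\,\Gamma_kY .
\]
The second-order state sensitivity $Z$ solves (\ref{lin}) with $Z_0=0$, $p_k=\mathfrak f_k(\bar b_k)$ and $q_k=\mathfrak f_k(\bar\sigma_k)$. The second-order control sensitivity is $D\phi_k\Gamma_kZ+\mathfrak f_k(\phi_k)$. These are the processes of \cite{LZ}, with all players perturbed at once.

Define the running cost and the cost-to-go under $\phi$ by
\begin{align*}
F_i(t,x)&=f_i\big(t,\Gamma_ix,\phi_i(t,\Gamma_ix)\big)+\sum_j\lambda_{ij}K(x_i-x_j),\\
v^i(t,x)&=\E\Big[\int_t^TF_i(s,X_s^{t,x})\dd s+g_i(\Gamma_iX_T^{t,x})\Big].
\end{align*}
Put $P^i_k=\partial_kv^i(t,X_t)$ and $Q^i_{jk}=\bar\sigma_k\,\partial^2_{jk}v^i(t,X_t)$. Differentiating the Kolmogorov equation and applying It\^o's formula shows that these processes solve the adjoint BSDE
\begin{equation}\label{bsde}
\begin{aligned}
-\mathrm dP^i&=\Big[\sum_k\Gamma_k^\top\big(P^i_kD\bar b_k+Q^i_{kk}D\bar\sigma_k\big)^\top+\nabla F_i\Big]\dd t-\sum_kQ^i_{\cdot k}\dd W^k,\\
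P^i_T&=\Gamma_i^\top(Dg_i)^\top .
\end{aligned}
\end{equation}
In the second variation of $V_i$, the terms containing $Z$ add up to $\E[\int_0^T\nabla F_i\cdot Z\dd t+P^i_T\cdot Z_T]$. It\^o's formula for $P^i\cdot Z$ therefore gives
\begin{align}
\delta^2V_i(h,h')={}&\E\int_0^T\Big(D^2f_i[(\Gamma_iY,\upsilon_i),(\Gamma_iY',\upsilon_i')]+\partial_uf_i\,\mathfrak f_i(\phi_i)\Big)\dd t\notag\\
&+\E\,D^2g_i[\Gamma_iY_T,\Gamma_iY_T']\notag\\
&+\E\int_0^T\sum_k\big(P^i_k\,\mathfrak f_k(\bar b_k)+Q^i_{kk}\,\mathfrak f_k(\bar\sigma_k)\big)\dd t\notag\\
&+\E\int_0^T\sum_j\lambda_{ij}K''(X_i-X_j)(Y_i-Y_j)(Y_i'-Y_j')\dd t .\label{second}
\end{align}

\begin{remark}
The driver of (\ref{bsde}) contains the total derivative $\nabla F_i$, including the dependence through $\phi_i$. The adjoint equation of \cite{LZ} uses the partial derivative of the running cost, which leaves $Z$ inside the control sensitivity. In (\ref{second}), $Z$ has disappeared.
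\end{remark}

\section{Main results}\label{sect4}

For $0<\theta\le\rho\le N\theta$, let $\mathfrak G(N,\theta,\rho)$ be the class of smooth $N$-player games with Hilbert norms and asymmetry at most $(\theta,\rho)$.

\begin{theorem}\label{the1}
Every game in $\mathfrak G(N,\theta,\rho)$ satisfies
\begin{equation}\label{upper}
\alpha^*\le\frac{\rho}{2\pi}\min\Big\{\log N+2,\ \log\frac{N\theta}{\rho}+4\Big\}.
\end{equation}
The class contains a game with $\A_i=[0,1]$ and quadratic costs for which
\begin{equation}\label{lower}
\alpha^*\ge\frac{\rho}{2\pi}\Big(\log\frac{N\theta}{\rho}-1\Big).
\end{equation}
\end{theorem}

For $N\ge8$, the choice $\rho=N\theta/e^2$ shows that $\alpha^*$ can be of order $N\theta$. Information about single pairs therefore cannot give a better order than $N\theta$. The next result shows that no other method for finding equilibria can improve the leading term of (\ref{upper}).

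\begin{theorem}\label{the2}
\emph{(i)} Suppose that a game in $\mathfrak G(N,\theta,\rho)$ has bounded costs and that $\epsilon$ exceeds the right side of (\ref{upper}). Then every sequence of unilateral moves, each lowering the mover's cost by more than $\epsilon$, is finite. In particular, a pure $\epsilon$-NE exists.

\emph{(ii)} If $\epsilon\ge0$ is smaller than the right side of (\ref{lower}), then some game in $\mathfrak G(N,\theta,\rho)$ with $\A_i=[0,1]$ and polynomial costs has no pure $\epsilon$-NE.
\end{theorem}

Azrieli and Shmaya \cite{AS} obtain pure approximate equilibria when each player has little influence on each other player. In part (i), influences may be arbitrarily strong, since only their asymmetry is constrained.

For the closed-loop game we need two estimates, proved in the Appendix. In them, and in Theorems \ref{the3} and \ref{the4}, $C$ depends only on $T$ and $L$. For a scalar or vector process $S$, put
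\[
\|S\|_*^2=\E\int_0^T|S_t|^2\dd t+\E|S_T|^2 .
\]

\begin{lemma}\label{adj}
Under \emph{(A1)--(A3)} with regular data, $\sum_i\big(|P^i_k|^2+|Q^i_{kk}|^2\big)\le C$ for every $k\in I_N$.
\end{lemma}

Write $Y=\hat Y+\tilde Y$, where $\hat Y$ is the sensitivity with the observations frozen:
\[
\mathrm d\hat Y_k=(\partial_x\bar b_k\hat Y_k+h_k)\dd t+(\partial_x\bar\sigma_k\hat Y_k+h_k)\dd W^k,\qquad\hat Y_{0,k}=0 .
\]
We measure the direct and indirect effects of $h$ on player $k$ by
\[
e_k=|\hat Y_k|+\|h_k\|,\qquad\zeta_k=|\tilde Y_k|+|(GY)_k| .
\]

\begin{lemma}\label{sens}
Assume \emph{(A1)--(A3)} with regular data, and let $h$ be supported in $U$. Put $\mu=\|G_{\cdot U}\|$ and $\chi=\|G_{UU}\|+\|G_{U\cdot}\|\,\mu$. Then $e_k=0$ whenever $h_k=0$, and
\[
\|e_k\|_*\le C\|h_k\|,\qquad\|\zeta\|_*\le C\mu|h|,\qquad\|(\zeta_k)_{k\in U}\|_*\le C\chi|h| .
\]
\end{lemma}

\begin{theorem}\label{the3}
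Assume \emph{(A1)--(A3)}. Put $\varepsilon=\|G\|+\|\Lambda-\Lambda^\top\|$ and
\[
\varepsilon(m)=\max_{|U|\le m}\Big\{\|(\Lambda-\Lambda^\top)_{UU}\|+\|G_{UU}\|+\big(\|G_{U\cdot}\|+\|G_{\cdot U}\|+\big\||\Lambda|_{U\cdot}\big\|\big)\|G_{\cdot U}\|\Big\}.
\]
Then the closed-loop game (\ref{sde})--(\ref{cost}) satisfies
\begin{equation}\label{clb}
\alpha^*\le C\sum_{l=1}^M\varepsilon(2^l),\qquad\text{and in particular}\qquad\alpha^*\le C\varepsilon\log N .
\end{equation}
\end{theorem}

\begin{example}\label{cos}
Take $\xi=b_i=\sigma_i=f_i=g_i=0$, $K=\cos$ and $\A_i=\Pi_L$. A constant policy $x_i\in\{0,1\}$ gives $X_{t,i}=x_i(t+W^i_t)$, so that $\E e^{\mathrm iX_{t,i}}=1+x_i(e^{\mathrm it-t/2}-1)$. By independence, (\ref{binary}) holds with
\[
\kappa=\int_0^T|e^{\mathrm it-t/2}-1|^2\dd t>0 .
\]
Now let $G=0$ and $\lambda_{ij}=1/(2H_N(i-j))$ for $i\ne j$. Then \emph{(A3)} holds, and $\varepsilon\le\pi/H_N$ by \emph{(H)}. Switch the players to $1$ in increasing order, and then back to $0$ in increasing order. This loop gives $\alpha^*\ge\kappa(H_N-1)/(2H_N)$. The factor $\log N$ in (\ref{clb}) is therefore necessary.
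\end{example}

\subsection{Mean-field type interactions}

The scaling of \cite{LZ} corresponds to the condition
\begin{equation}\label{mf}
|G_{ij}|\le L/N,\qquad|\lambda_{ij}|\le L/N,
\end{equation}
which implies (A3). Here the factor $\log N$ disappears, and the spectral condition is also necessary.

\begin{theorem}\label{the4}
Fix $T$ and $L$, and for each $N$ let $G,\Lambda$ satisfy (\ref{mf}).
\begin{enumerate}
\item[\emph{(i)}] Under \emph{(A1)--(A2)}, $\alpha^*\le C\varepsilon\log(e+1/\varepsilon)$, where the right side is $0$ if $\varepsilon=0$.
\item[\emph{(ii)}] We have $\alpha^*\to0$ for every sequence of games satisfying \emph{(A1)--(A2)} on these networks if and only if $\|G\|+\|\Lambda-\Lambda^\top\|\to0$.
\item[\emph{(iii)}] Suppose that $G$ has independent centred entries, and that $\Lambda$ has independent entries with $\E\lambda_{ij}=\E\lambda_{ji}$. With probability tending to one, every game satisfying \emph{(A1)--(A2)} on the sampled networks has $\alpha^*\le CN^{-1/2}$.
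\end{enumerate}
\end{theorem}

\subsection{Directed random networks}

A \emph{bilinear network game} has arbitrary strategy sets and costs
\begin{equation}\label{bil}
V_i(a)=c_i(a_i)+\sum_{j\ne i}\lambda_{ij}\langle\psi_i(a_i),J\psi_j(a_j)\rangle .
\end{equation}
Here the functions $c_i$ are arbitrary, each $\psi_i$ takes values in the unit ball of a common real Hilbert space, and $J$ is self-adjoint with $\|J\|\le1$. The game is \emph{$\kappa$-nondegenerate} if there is a vector $v$ with $\langle v,Jv\rangle=\kappa\ne0$ such that each player has two strategies with $\psi_i(a_i^1)-\psi_i(a_i^0)=v$.

Up to scaling, this class contains the linear-quadratic network games of \cite{RJPKT}. It also contains the closed-loop game (\ref{sde})--(\ref{cost}) under (A1)--(A2), when $G=0$ and the $\xi_i$ are independent. Indeed, divide the costs by $TL$, let $J$ be multiplication by the sign of $\nu$, and take
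\[
\psi_i(\phi_i)=(TL)^{-1/2}\big(\E\cos\tau X_{t,i},\ \E\sin\tau X_{t,i}\big)\in L^2(\mathrm dt\otimes|\nu|;\R^2).
\]
The coefficients of Example \ref{cos} give a nondegenerate instance.

\begin{theorem}\label{the5}
Let $1\le d\le N/2$ and $\lambda_{ij}=B_{ij}/d$, where the $B_{ij}$, $i\ne j$, are independent Bernoulli variables with mean $d/N$. There are absolute constants $c,C>0$ such that the following hold with probability tending to one as $N\to\infty$, uniformly in $d$.
\begin{enumerate}
\item[\emph{(i)}] Every game (\ref{bil}) has $\alpha^*\le Cd^{-1/2}$.
\item[\emph{(ii)}] Every $\kappa$-nondegenerate game (\ref{bil}) has $\alpha^*\ge c|\kappa|d^{-1/2}$.
\item[\emph{(iii)}] If a $\kappa$-nondegenerate game (\ref{bil}) has an $\alpha$-potential that is a sum of functions of at most $r\ge2$ players each, then $\alpha\ge|\kappa|/(8r)$.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorems \ref{the1}--\ref{the3}}\label{sect5}

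\paragraph{Proof of Theorem \ref{the1}.}
\emph{The upper bound.} Fix an integer $1\le m\le N$ and a loop $a^0,\dots,a^n$. By repeating the loop, we may assume that $m$ divides $n$. Let $\gamma$ be the $n$-periodic polygon that is affine on each interval $[lm,(l+1)m]$ and satisfies $\gamma(lm)=a^{lm}$.

We first compare the loop with $\gamma$. On the first block,
\[
\sum_{s=1}^mw(a^{s-1},a^s)-I(a^0,a^m)=\sum_{s=1}^m\big[I(a^0,a^{s-1})+I(a^{s-1},a^s)-I(a^0,a^s)\big].
\]
The vector $a^{s-1}-a^0$ has at most $s-1$ nonzero components, and $a^s-a^{s-1}$ has at most one. By (\ref{tri}), the $s$th bracket is at most $\theta(s-1)/2$ in absolute value. The other blocks are identical. Hence the circulation differs from $\oint_\gamma\mathfrak w$ by at most $n\theta(m-1)/4$.

The velocity of $\gamma$ has at most $m$ nonzero components, each of norm at most $1/m$. Thus $|\gamma'|^2\le1/m$ and $\sum_i\|\gamma_i'\|\le1$. Every component of an increment of $\gamma$ has norm at most one, so its square is at most its norm. It follows that
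\[
|\gamma(s+t)-\gamma(s)|^2\le\min\{t^2/m,\ |t|,\ N\}.
\]
Splitting the integral at $|t|=m$ and $|t|=N$, we find
\[
\int_\R\frac{\min\{t^2/m,|t|,N\}}{t^2}\dd t=2\Big(1+\log\frac Nm+1\Big).
\]
Lemmas \ref{douglas} and \ref{loop} now yield
\[
\alpha^*\le\frac{\rho}{2\pi}\Big(\log\frac Nm+2\Big)+\frac{\theta(m-1)}4 .
\]
The choice $m=1$ gives the first bound in (\ref{upper}). The choice $m=\lceil\rho/\theta\rceil$ gives the second, because $\theta(m-1)\le\rho$ and $2+\pi/2<4$.

\emph{The lower bound.} Let $m=\lceil\rho/(\pi\theta)\rceil$. Considering separately $\rho/\theta\le\pi$ and $\rho/\theta>\pi$, we see that $m\le\rho/\theta\le N$. Put $n=\lfloor N/m\rfloor$, and split the first $nm$ players into $n$ consecutive groups of size $m$. If $i$ is in group $p$ and $j$ is in group $q\ne p$, set
\[
R_{ij}=\frac{\rho}{\pi m(p-q)} .
\]
Set all other entries to zero, and let $V_i(x)=\frac12x_i\sum_jR_{ij}x_j$ on $[0,1]^N$. Since $R$ is antisymmetric, it is the matrix of $\cR$. We have $|R_{ij}|\le\theta$ by the choice of $m$. Moreover, $R$ is $\rho/(\pi m)$ times the tensor product of the matrix in (H) with the $m\times m$ matrix of ones, so $\|R\|\le\rho$.

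Starting from $0$, switch players $1,\dots,nm$ to $1$ in this order, and then back to $0$ in the same order. The loop has length $2nm$ and circulation
\[
\frac12\sum_{j<i}R_{ij}-\frac12\sum_{j>i}R_{ij}=\sum_{j<i}R_{ij}=\frac{\rho m}{\pi}\,n(H_n-1).
\]
Its circulation per step is $\bar w=\frac{\rho}{2\pi}(H_n-1)$. Since $H_n\ge\log(n+1)\ge\log(N/m)\ge\log(N\theta/\rho)$, we obtain (\ref{lower}).\hfill$\Box$

\paragraph{Proof of Theorem \ref{the2}.}
(i) Let $\Phi$ be an $\alpha^*$-potential. Any two profiles are joined by $N$ moves, so the oscillation of $\Phi$ is at most $N(\alpha^*+2\max_i\sup|V_i|)$. Each move in the sequence lowers $\Phi$ by at least $\epsilon-\alpha^*>0$.

(ii) Take the game and the loop constructed above. Then $\bar w>\epsilon\ge0$, so $n\ge2$ and the loop visits $2nm$ distinct vertices of $\{0,1\}^N$. We add a common cost, which does not change $\cR$.

Define $\Psi$ on the loop by requiring
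\[
w(a^{s-1},a^s)+\Psi(a^s)-\Psi(a^{s-1})=\bar w\quad\text{for all }s .
\]
These equations are consistent by the definition of $\bar w$. At every other vertex, let $\Psi$ be $B_1$ times the Hamming distance to the loop. With the costs $V_i+\Psi$, a backward step along the loop gains $\bar w$. If $B_1$ is large, a step towards the loop from any other vertex gains at least $\bar w$. Thus, at every vertex, some player gains at least $\bar w$ by switching.

Extend $\Psi$ multilinearly to $[0,1]^N$, and consider the costs
\[
V_i(x)+\Psi(x)+B_2\sum_jx_j(1-x_j).
\]
Suppose that $x$ is an $\epsilon$-NE. Since $V_i+\Psi$ is affine in $x_i$, player $i$ gains at least $B_2x_i(1-x_i)$ by moving to the better endpoint. So every coordinate of $x$ is within $2\epsilon/B_2$ of the corresponding coordinate of a vertex $z$. Let $i$ be a player who gains at least $\bar w$ at $z$. Moving from $x_i$ to $1-z_i$ does not increase the last term of her cost. It therefore gains at least $\bar w-C'/B_2$, where $C'$ does not depend on $B_2$. For large $B_2$ this exceeds $\epsilon$, a contradiction.\hfill$\Box$

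\paragraph{Proof of Theorem \ref{the3}.}
\emph{Step 1: reductions.} By Lemma \ref{loop}, it suffices to bound the circulation of a given loop, which involves finitely many policies. Mollify these policies and $b_i,\sigma_i,f_i,g_i$ in all variables, and restrict $\nu$ to a large interval. This preserves (A1)--(A2). The mollified functions converge for almost every $t$, locally uniformly in the other variables, with uniform Lipschitz bounds. By Gronwall's lemma and dominated convergence, the costs converge at each profile of the loop.

We may thus assume that the data are regular and that $\A_i$ is the set of all regular policies in $\Pi_L$. This game is smooth. By (\ref{dyadic}), it remains to prove $\rho(m)\le C\varepsilon(m)$. The second bound in (\ref{clb}) then follows from $\varepsilon(m)\le C\varepsilon$.

Let $h,h'$ be supported in $U$, with $|U|\le m$ and $|h|,|h'|\le1$. The form $\cR$ contains only terms with $i\ne j$. Hence $\cR(h,h')$ is four times the average of $\cR(h\mathbf 1_S,h'\mathbf 1_{U\setminus S})$ over all $S\subset U$. We may therefore assume that $h$ and $h'$ are supported in disjoint sets $S,S'\subset U$. Writing $h^{(i)}$ for the direction that keeps only the $i$th component of $h$, we have
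\begin{equation}\label{split}
\cR(h,h')=\sum_{i\in S}\delta^2V_i(h^{(i)},h')-\sum_{j\in S'}\delta^2V_j(h'^{(j)},h).
\end{equation}

\emph{Step 2: notation for the first sum.} Let $Y^i,\zeta^i$ belong to the direction $h^{(i)}$. Its frozen sensitivity has the single nonzero component $\hat Y_i$, and its direct effect has the single nonzero component $e_i$. Primed processes belong to $h'$. Put $z_k=(\sum_{i\in S}(\zeta^i_k)^2)^{1/2}$. By Lemma \ref{sens},
\begin{equation}\label{norms}
\|e\|_*+\|e'\|_*\le C,\qquad\|z\|_*+\|\zeta'\|_*\le C\mu,\qquad\|z_U\|_*+\|\zeta'_U\|_*\le C\chi .
\end{equation}
The process $e'$ vanishes outside $S'$. In particular, $e_i'=0$ for $i\in S$.

\emph{Step 3: the first three lines of (\ref{second}).} For the directions $h^{(i)},h'$ and $\varphi\in\{\bar b_k,\bar\sigma_k,\phi_k\}$,
\[
|\mathfrak f_k(\varphi)|\le C(\mathbf 1_{k=i}\,e_i+\zeta^i_k)(e_k'+\zeta_k').
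\]
The terms with $D^2f_i$ and $D^2g_i$ obey the same bound with $k=i$. By Lemma \ref{adj} and the Cauchy--Schwarz inequality in $i$,
\[
\sum_{i\in S}(|P^i_k|+|Q^i_{kk}|)\,\zeta^i_k\le Cz_k .
\]
After summation over $i\in S$, the integrands in the first three lines are therefore bounded by
\[
C\sum_{i\in S}e_i\zeta_i'+C\sum_{k\in S'}z_ke_k'+C\sum_kz_k\zeta_k' .
\]
By (\ref{norms}), these lines contribute at most $C(\chi+\mu^2)$.

\emph{Step 4: the last line of (\ref{second}).} For $i\in S$ and $j\ne i$,
\[
\big|(Y^i_i-Y^i_j)(Y_i'-Y_j')+\hat Y_i\hat Y_j'\big|\le e_i\zeta_i'+e_i\zeta_j'+(z_i+z_j)e_j'+(z_i+z_j)(\zeta_i'+\zeta_j').
\]
Multiply by $|\lambda_{ij}|$, sum over $i\in S$ and $j\in I_N$, and integrate. The row sums, the column sums and the operator norm of $|\Lambda|$ are at most $L$. By (\ref{norms}), the four terms on the right contribute at most
\[
C\chi,\qquad C\big\||\Lambda|_{U\cdot}\big\|\mu,\qquad C\chi,\qquad C\mu^2,
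\]
respectively. For the third term, note that only indices $i,j\in U$ occur. Together with Step 3, this proves
\[
\Big|\sum_{i\in S}\delta^2V_i(h^{(i)},h')+\E\int_0^T\sum_{i\in S,\,j\in S'}\lambda_{ij}K''(X_i-X_j)\hat Y_i\hat Y_j'\dd t\Big|\le C\varepsilon(m).
\]

\emph{Step 5: cancellation.} Since $K''$ is even, the second sum in (\ref{split}) obeys the same estimate with $\lambda_{ji}$ in place of $\lambda_{ij}$. Therefore
\[
|\cR(h,h')|\le C\varepsilon(m)+\Big|\E\int_0^T\sum_{i\in S,\,j\in S'}(\lambda_{ij}-\lambda_{ji})K''(X_i-X_j)\hat Y_i\hat Y_j'\dd t\Big| .
\]
Insert $K''(x-y)=-\int\tau^2(\cos\tau x\cos\tau y+\sin\tau x\sin\tau y)\,\nu(\mathrm d\tau)$. For each $\tau$, the sum becomes two bilinear forms with matrix $(\Lambda-\Lambda^\top)_{UU}$, evaluated at vectors of length at most $|\hat Y|$ and $|\hat Y'|$. The last term is thus at most $C\|(\Lambda-\Lambda^\top)_{UU}\|$. This gives $\rho(m)\le C\varepsilon(m)$.\hfill$\Box$

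\section{Concluding remarks}\label{sect6}

For smooth games on bounded convex sets, the operator norm of the second-order asymmetry controls $\alpha^*$ at the price of one logarithm. For Hilbert norms, we have found the worst case up to an additive term $O(\rho)$. In the closed-loop games considered here, under mean-field scaling, the obstruction created by feedback is the operator norm of the observation matrix.

Three limitations remain. The constant $1/(2\pi)$ is proved only for Hilbert norms, and for other norms we rely on (\ref{dyadic}). Our closed-loop model has Lipschitz costs, bounded diffusion and policies, and one linear observation per player; in these respects it is narrower than that of \cite{LZ}. Finally, the potential of Lemma \ref{loop} is a shortest-path function, and we do not claim that it can be evaluated efficiently. The improvement dynamics of Theorem \ref{the2} never need to evaluate it.

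\section{Appendix}

\subsection{Proofs of some technical results}

\paragraph{Proof of Lemma \ref{loop}.}
Let $\bar w$ be the supremum. Summing the defining inequality of an $\alpha$-potential around a loop gives $\bar w\le\alpha^*$.

Conversely, suppose $\bar w<\infty$ and fix $z\in\A$. Let $\Phi(a)$ be the infimum of $\sum_s(w(a^{s-1},a^s)+\bar w)$ over walks from $z$ to $a$. This sum is nonnegative on loops. Appending a fixed walk from $a$ to $z$ therefore shows that $\Phi(a)$ is finite. If $\dist(a,a')\le1$, then $\Phi(a')\le\Phi(a)+w(a,a')+\bar w$. Exchanging $a$ and $a'$ shows that $\Phi$ is a $\bar w$-potential.\hfill$\Box$

\paragraph{Proof of Lemma \ref{chain}.}
Take a loop, and repeat it so that $2^M$ divides its length $n$. Put $\Sigma_l=\sum_{s=1}^{n/2^l}I(a^{(s-1)2^l},a^{s2^l})$. The circulation is within $nE_0$ of $\Sigma_{l_0}$, and $|\Sigma_l-\Sigma_{l+1}|\le n2^{-l-1}\Delta_l$. Fix $z\in\A$. Since $2^M\ge N$, each $I(a,a')$ is within $\Delta_M$ of $I(z,a')-I(z,a)$. These differences telescope, so $|\Sigma_M|\le n2^{-M}\Delta_M$. Now apply Lemma \ref{loop}.\hfill$\Box$

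\paragraph{Proof of Lemma \ref{adj}.}
We have $\sum_k|\Gamma_kx|^2\le(1+L^2)|x|^2$. It\^o's formula and Gronwall's lemma therefore give, for (\ref{lin}) with a deterministic initial value,
\begin{equation}\label{gron}
\sup_t\E|S_t|^2\le C\Big(|S_0|^2+\E\int_0^T(|p|^2+|q|^2)\dd t\Big).
\end{equation}
If $p=q=0$, they also give $\sup_t\E|S_t|^4\le C|S_0|^4$. The same holds from any initial time.

Let $S,S'$ be the derivatives of the flow $X^{t,x}$ in two unit directions. They solve the homogeneous system. The mixed second derivative solves (\ref{lin}) with zero initial value and
\[
|p|^2+|q|^2\le C\sum_k|\Gamma_kS|^2|\Gamma_kS'|^2\le C|S|^2|S'|^2 .
\]
Its second moment is thus at most $C$.

Fix a unit vector $\beta\in\R^N$, and put $F=\sum_i\beta_iF_i$. For $y,y'\in\R^N$, (A1)--(A3) and the Cauchy--Schwarz inequality give
\begin{align*}
|\nabla F\cdot y|&\le C\sum_i|\beta_i||\Gamma_iy|+C\sum_{i,j}|\beta_i||\lambda_{ij}|(|y_i|+|y_j|)\le C|y|,\\
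|\nabla^2F[y,y']|&\le C\sum_i|\Gamma_iy||\Gamma_iy'|+C\sum_{i,j}|\lambda_{ij}|(|y_i|+|y_j|)(|y_i'|+|y_j'|)\le C|y||y'|.
\end{align*}
The terminal cost $\sum_i\beta_ig_i(\Gamma_ix)$ satisfies the same bounds. Differentiating under the expectation, we get $|\sum_i\beta_i\partial_kv^i|+|\sum_i\beta_i\partial^2_{kk}v^i|\le C$ at every $(t,x)$. Take the supremum over $\beta$ at each point, and use $|\bar\sigma_k|\le2L$.\hfill$\Box$

\paragraph{Proof of Lemma \ref{sens}.}
The scalar version of (\ref{gron}) gives $\|\hat Y_k\|_*\le C\|h_k\|$, which proves the assertions on $e_k$. In particular, $\hat Y$ is supported in $U$.

The process $\tilde Y$ solves (\ref{lin}) with $p_k=\partial_y\bar b_k\,(G\hat Y)_k$ and $q_k=\partial_y\bar\sigma_k\,(G\hat Y)_k$. Hence $\|\tilde Y\|_*\le C\mu|h|$. From $GY=G\hat Y+G\tilde Y$, we obtain
\[
\|GY\|_*\le C\mu|h|,\qquad\|(GY)_U\|_*\le\|G_{UU}\|\|\hat Y\|_*+\|G_{U\cdot}\|\|\tilde Y\|_*\le C\chi|h| .
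\]
Each $\tilde Y_k$ also solves a scalar linear equation with sources $\partial_y\bar b_k\,(GY)_k$ and $\partial_y\bar\sigma_k\,(GY)_k$. Thus $\|\zeta_k\|_*\le C\|(GY)_k\|_*$. Square this and sum over $I_N$ or over $U$.\hfill$\Box$

\paragraph{Proof of Theorem \ref{the4}.}
(i) Bound operator norms by Frobenius norms. Under (\ref{mf}), the $U\times U$ blocks in $\varepsilon(m)$ have norm at most $Cm/N$, and the other blocks have norm at most $L\sqrt{m/N}$. Hence $\varepsilon(m)\le C\min\{\varepsilon,m/N\}$. In (\ref{clb}), the levels with $2^l\le\varepsilon N$ contribute at most $C\varepsilon$ in total. There are at most $C\log(e+1/\varepsilon)$ other levels.

(ii) Sufficiency follows from (i). For necessity, pass to a subsequence along which $\|A\|\ge\varepsilon_0>0$, where either $A=G$ throughout or $A=\Lambda-\Lambda^\top$ throughout. Constants $c>0$ may now depend on $\varepsilon_0$, $T$ and $L$.

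Let $x,y$ be unit vectors with $Ax=\|A\|y$ and $A^\top y=\|A\|x$. Since $|A_{ij}|\le2L/N$, their coordinates are bounded by $2L/(\varepsilon_0\sqrt N)$. Thus $\|A\|_{\infty\to1}\ge cN$, and some set $S_0$ satisfies $\sum_i|\sum_{j\in S_0}A_{ij}|\ge cN$. Let $S'$ be a uniformly random subset of $S_0$, and put $m_i=\sum_{j\in S'}A_{ij}$. Jensen's inequality, conditional on $i\notin S'$, gives
\[
\E\big[\mathbf 1_{i\notin S'}|m_i|\big]\ge\frac14\Big|\sum_{j\in S_0\setminus\{i\}}A_{ij}\Big| .
\]
For large $N$ we can therefore choose $S'$, and then a disjoint set $S$, such that the $m_i$ have a common sign on $S$ and $\sum_{i\in S}|m_i|\ge cN$.

If $A=\Lambda-\Lambda^\top$, take the coefficients of Example \ref{cos}. Its constant policies ignore $G$, and (\ref{rectb}) gives $\alpha^*\ge c$.

If $A=G$, take $\xi=b_i=\sigma_i=g_i=K=0$, $f_i=u$ and $\A_i=\Pi_L$. Let strategy $0$ be the zero policy. Let strategy $1$ be the constant $1$ for players in $S'$, and $\eta\sin(\beta y)$ for players in $S$, where $\beta=1/(1+LT)$ and $0<\eta\le1$. Follow the rectangular loop.

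The contributions of the players in $S'$ cancel. When those players all use $0$, we have $X\equiv0$, so the last stage contributes nothing. In the second stage, $X_{t,j}=t+W^j_t$ for $j\in S'$ and $\E|X_{t,k}|\le C\eta$ for all other $k$. It follows that $\E|(GX_t)_i-tm_i|\le C(\eta+N^{-1/2})$. The move of $i\in S$ therefore changes her cost by
\[
\eta\int_0^T\sin(\beta tm_i)\dd t+O\big(\eta^2+\eta N^{-1/2}\big).
\]
Here $|\beta tm_i|\le1$, and $\sin s\ge s/2$ on $[0,1]$. Lemma \ref{loop} gives $\alpha^*\ge c\eta-C\eta^2-C\eta N^{-1/2}$. A small fixed $\eta$ keeps this bounded away from zero for large $N$.

(iii) Put $\ell_m=\log(eN/m)$. Apply (R), with $t^2=2m\ell_m$, to every $m\times m$ principal submatrix of $G$ and of $\Lambda-\E\Lambda$. There are at most $e^{m\ell_m}$ sets of size $m$, and
\begin{equation}\label{union}
\sum_{m=1}^Ne^{-m\ell_m}\le\sum_{m\ge1}\frac mNe^{-m}\longrightarrow0 .
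\end{equation}
Since $\E\Lambda$ is symmetric, with probability tending to one we have
\[
\|G_{UU}\|+\|(\Lambda-\Lambda^\top)_{UU}\|\le C\sqrt{m\ell_m}/N\qquad\text{for all }|U|\le m\le N .
\]
In particular, $\|G_{\cdot U}\|\le\|G\|\le CN^{-1/2}$. Combining this with the block bounds in (i) gives $\varepsilon(m)\le C\sqrt{m\ell_m}/N$ for $m\le N$. The dyadic sum in (\ref{clb}) is then at most $CN^{-1/2}$.\hfill$\Box$

\paragraph{Proof of Theorem \ref{the5}.}
Put $p=d/N$, $B_{ii}=0$, $A=(\Lambda-\Lambda^\top)/2$, $\ell_m=\log(eN/m)$ and $m_0=N/(4d^2)$.

\emph{Step 1: two properties of the graph.} For $|U|=m$ and $x,y\in\{-1,1\}^U$, consider $\sum_{i,j\in U}B_{ij}(y_ix_j-y_jx_i)$. It has mean zero, variance at most $4pm^2$, and independent terms bounded by $2$. Bernstein's tail inequality bounds it by $C(\sqrt{pm^3\ell_m}+m\ell_m)$, except with probability $e^{-4m\ell_m}$. There are at most $e^{3m\ell_m}$ choices of $(U,x,y)$. By (\ref{union}), with probability tending to one,
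\begin{equation}\label{cut}
\|A_{UU}\|_{\infty\to1}\le\frac{Cm}{d}\Big(\sqrt{dm\ell_m/N}+\ell_m\Big)\qquad\text{for all }U,\ m=|U|\ge1 .
\end{equation}
For $m\le m_0$, the probability that some $m$ vertices span at least $3m$ arcs is at most
\[
\binom Nm\binom{m^2}{3m}p^{3m}\le\Big(\frac{e^4d^3m^2}{27N^2}\Big)^m\le\Big(\frac13\sqrt{\frac mN}\Big)^m .
\]
The sum over $m$ is $O(N^{-1/2})$. So we may also assume that
\begin{equation}\label{sparse}
\sum_{i<j,\ i,j\in U}|A_{ij}|\le\frac{3|U|}{2d}\qquad\text{whenever }|U|\le m_0 .
\end{equation}

\emph{Step 2: proof of (i).} The terms $c_i$ and the symmetric part of $\Lambda$ have an exact potential. We may therefore assume $c_i=0$ and replace $\Lambda$ by $A$. Define
\[
I(a,a')=\sum_{i,j}A_{ij}\langle\psi_i(a_i')-\psi_i(a_i),J\psi_j(a_j)\rangle .
\]
This equals $w(a,a')$ when $\dist(a,a')\le1$, and
\[
I(a,a')+I(a',a'')-I(a,a'')=\sum_{i,j}A_{ij}\big\langle\psi_i(a_i'')-\psi_i(a_i'),J(\psi_j(a_j')-\psi_j(a_j))\big\rangle .
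\]
By (G) and (\ref{cut}), the triangle hypothesis of Lemma \ref{chain} holds with
\[
2^{-l}\Delta_l=\frac Cd\Big(\sqrt{dn_l\ell_{n_l}/N}+\ell_{n_l}\Big),\qquad n_l=\min\{2^{l+1},N\}.
\]

If $m_0<1$, take $l_0=0$ and $E_0=0$. Otherwise take $l_0=\lfloor\log_2m_0\rfloor$, and consider a walk of length $n=2^{l_0}$ in which player $i$ moves $k_i$ times. Put
\[
h^s_i=\psi_i(a^s_i)-\psi_i(a_i^0),\qquad\Theta_{ij}=\sum_s\langle h_i^s-h_i^{s-1},Jh_j^{s-1}\rangle .
\]
The circulation minus $I(a^0,a^n)$ equals $\sum_{i<j}A_{ij}(\Theta_{ij}-\Theta_{ji})$. We have $|\Theta_{ij}|\le4k_i$. Since only one player moves at a time, $\Theta_{ij}+\Theta_{ji}=\langle h_i^n,Jh_j^n\rangle$ for $i\ne j$. Both $\Theta_{ij}$ and $\Theta_{ji}$ vanish if $k_ik_j=0$. Consequently, $|\Theta_{ij}-\Theta_{ji}|\le12\min\{k_i,k_j\}$.

The sets $U_t=\{i:k_i\ge t\}$, $t\ge1$, have at most $m_0$ elements. By (\ref{sparse}),
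\[
\sum_{i<j}|A_{ij}|\min\{k_i,k_j\}\le\sum_{t\ge1}\frac{3|U_t|}{2d}\le\frac{3n}{2d}.
\]
We may thus take $E_0=18/d$.

In either case, $n_l\ge m_0$ for all $l\ge l_0$. So $\ell_{n_l}\le\log(4ed^2)$, and there are at most $C\log(4ed^2)$ levels. Also $\sum_l\sqrt{n_l\ell_{n_l}/N}\le C$. Lemma \ref{chain} gives
\[
\alpha^*\le\frac Cd\big(1+\sqrt d+\log^2(4ed^2)\big)\le\frac C{\sqrt d}.
\]

\emph{Step 3: proof of (ii).} On the strategies $a_i^0,a_i^1$, the game has the form (\ref{binary}). Let $S'=\{1,\dots,\lfloor N/2\rfloor\}$, and put $D_i=\sum_{j\in S'}(B_{ij}-B_{ji})$ for $i\notin S'$. These variables are independent and symmetric, with $d/3\le\E D_i^2\le d$ and $\E D_i^4\le4d^2$. H\"older's inequality gives $\E D_i^+\ge c\sqrt d$. By Chebyshev's inequality, $\sum_iD_i^+\ge cN\sqrt d$ with probability $1-O(1/N)$. Apply (\ref{rectb}) with $S=\{i\notin S':D_i>0\}$.

\emph{Step 4: proof of (iii).} Restrict the game and the potential $\Phi$ to the same strategies, and write $x_j=(1+s_j)/2$. Let $\mathsf e_i$ be the increment of $\Phi-V_i$ when $x_i$ changes from $0$ to $1$. It is a multilinear polynomial of degree at most $r-1$ in $(s_j)_{j\ne i}$. It is bounded by $\alpha$ at the vertices, and hence on $[-1,1]^{N-1}$. Its coefficient of $s_j$ is $(\Phi_{ij}-\kappa\lambda_{ij})/2$, where $\Phi_{ij}=\Phi_{ji}$ is four times the coefficient of $s_is_j$ in $\Phi$.

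By Bernstein's inequality for polynomials, a polynomial of degree at most $r-1$ that is bounded by $\alpha$ on $[-1,1]$ has derivative at most $(r-1)\alpha$ at zero. Apply this to $t\mapsto\mathsf e_i(ts)$, where $s$ lists the signs of the linear coefficients. We get $\sum_{j\ne i}|\Phi_{ij}-\kappa\lambda_{ij}|\le2r\alpha$. Summing over $i$ and using the symmetry of $\Phi_{ij}$,
\[
|\kappa|\sum_{i<j}|\lambda_{ij}-\lambda_{ji}|\le2Nr\alpha .
\]
The number of pairs joined by exactly one arc is binomial with mean at least $(N-1)d/2$. With probability tending to one it is at least $Nd/4$. The left side is then at least $|\kappa|N/4$, which gives $\alpha\ge|\kappa|/(8r)$.\hfill$\Box$

\end{document}
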